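\documentclass[10pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dl}{\langle t\rangle}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
\textbf{\Large
  It Is Undecidable Whether All Stabilizable Plants\\
  over a Commutative Ring Have Coprime Factorizations}
\end{center}
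\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
No algorithm decides whether every stabilizable plant over a given finitely
generated subalgebra of $\Q[X_1,\dots,X_\nu]$ has a doubly coprime
factorization, or equivalently, whether all its finitely generated projective
modules are free. For a suitable fixed~$\nu$, the problem is
$\Pi^0_2$-complete. To prove this, we attach to every linear differential
operator with coefficients in $\Q[x_1,\dots,x_\ell]$ a ring whose projective
modules of each rank $r\geq2$ are classified by the cokernel of the operator.
The undecidability holds over every coefficient field algebraic over~$\Q$.
\end{abstract}

\section{Introduction}
Vidyasagar, Schneider and Francis asked in~\cite{VSF} whether a stabilizable
plant must have coprime factorizations, and Anantharam~\cite{An} found a ring
over which it need not. Mori~\cite{Mo} added the delay system without the unit
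delay. He left open the problem of characterizing the commutative rings over
which every stabilizable plant has a doubly coprime factorization. In this
paper, we show that there is no effective characterization. Already for
multidimensional finite-time delay systems with rational coefficients, the
question is as hard as deciding whether a Turing machine halts on all inputs.
As an example, we give a model in which all stabilizable plants have doubly
coprime factorizations if and only if the Collatz conjecture is true.

The property concerns all plants of all sizes, so it is not enough to encode a
computation in one plant. We must also show that the model has no other
obstruction to coprime factorizability. For this purpose we construct, from any
linear differential operator with rational polynomial coefficients, a model
whose projective modules can be classified completely. It is built from the
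delay system without delays of length one and two.

\section{Preliminaries}
Rings are commutative, projective modules are finitely generated, and $E$
denotes an identity matrix. A ring is \emph{projective free} if all its
projective modules are free. Throughout, $k$ is a field algebraic over~$\Q$.
The modules $\Omega^i_R$ of differential forms are taken over~$\Q$, so that
$\Omega^1_k=0$.

\subsection{Feedback Stabilization}
We use the formulation of~\cite{MA}. The stable causal transfer functions form
a domain~$\cA$, in which a prime ideal~$\cZ$ is fixed. A plant with $m$ inputs
and $n$ outputs is an $n\times m$ matrix~$P$ over the field of fractions. It is
\emph{causal} if its entries can be written with denominators outside~$\cZ$. A
controller~$C$ \emph{stabilizes}~$P$ if $\det(E+CP)\neq0$ and the idempotent
matrix
\[
  \Pi(P,C)=\begin{bmatrix}E\\P\end{bmatrix}(E+CP)^{-1}
           \begin{bmatrix}E&C\end{bmatrix}
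\]
is over~$\cA$. Its four blocks are the closed-loop transfer matrices, up to
signs and an added identity. A \emph{right-coprime factorization} is a
representation $P=ND^{-1}$ with $\left[\begin{smallmatrix}D\\N\end{smallmatrix}
\right]$ left invertible over~$\cA$, and a left-coprime factorization is
defined dually. A plant which has both has a \emph{doubly coprime
factorization}. We say that $\cA$ has the \emph{factorization property} if every
causal stabilizable plant has one.

The following is essentially known \cite{Su,MA,Qa}.

\begin{proposition}\label{P:plants}
\textup{(i)} If $C$ stabilizes~$P$, then $P$ has a right- (left-)coprime
factorization if and only if the image (kernel) of $\Pi(P,C)$ is free.
\textup{(ii)} Every idempotent matrix over~$\cA$ other than $0$ and~$E$ is,
after a permutation of the coordinates, equal to $\Pi(P,C)$ with $P$ and $C$
causal. Hence $\cA$ has the factorization property if and only if it is
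projective free.
\end{proposition}
\begin{proof}
(i) The image~$M$ is the intersection of $\cA^{m+n}$ with the graph of~$P$, and
is a direct summand. A basis of~$M$ is the same as a left invertible matrix
$\left[\begin{smallmatrix}D\\PD\end{smallmatrix}\right]$ with $m$ columns. A
basis of the kernel, which is isomorphic to $\cA^{m+n}/M$, is the same as a right
invertible matrix $[\,-\widetilde DP\ \ \widetilde D\,]$ with $n$ rows.

(ii) If $\Pi$ has rank~$m$, its principal minors of order~$m$ add up to~$1$. So
we may assume that its leading $m\times m$ block satisfies
$\det\Pi_{11}\notin\cZ$. Take $P=\Pi_{21}\Pi_{11}^{-1}$ and
$C=\Pi_{11}^{-1}\Pi_{12}$.
\end{proof}

\subsection{Previous Results}
We write $\EL_r(R)$ for the group generated by the elementary matrices, $\SL(R)$
and $\EL(R)$ for the unions over all sizes, $\St(R)$ for the Steinberg group,
and $K_2(R)$ for the kernel of $\St(R)\to\EL(R)$.

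The group $\St_2(R)$ has generators $x_{12}(r)$, $x_{21}(r)$, additive in
$r\in R$, and the relators
\begin{equation}\label{E:relator}
  w_{ij}(a)\,x_{ji}(r)\,w_{ij}(a)^{-1}x_{ij}(a^2r),\qquad
  w_{ij}(a)=x_{ij}(a)x_{ji}(-a^{-1})x_{ij}(a),
\end{equation}
where $a$ is a unit. Put $h(a)=w_{12}(a)w_{12}(1)^{-1}$ and
$c(a,b)=h(a)h(b)h(ab)^{-1}$. The element $c(a,b)$ is central and maps to the
Steinberg symbol $\{a,b\}\in K_2(R)$. One has $c(a,1-a)=1$ and
$h(a)h(b)h(a)^{-1}=h(a^2b)h(a^2)^{-1}$; see \cite[\S\S9--10]{Mi}, \cite{St}.

We use the following results.
\begin{itemize}
\item[(R1)] (Milnor \cite[\S2]{Mi}.) Let $R=R_1\times_{R_0}R_2$ with $R_1\to R_0$
onto. Patching free modules gives a bijection from
$\GL_r(R_1)\backslash\GL_r(R_0)/\GL_r(R_2)$ to the isomorphism classes of
projective $R$-modules which become free of rank~$r$ over $R_1$ and~$R_2$.

\item[(R2)] (Quillen, Suslin; \cite{Qi}, \cite[Ch.\,V]{La}.) For any ring~$R$, a
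projective $R[X]$-module which becomes free on inverting a monic polynomial is
free.

\item[(R3)] (Gubeladze \cite{Gu}.) A normal affine monoid algebra over a field is
projective free.

\item[(R4)] (Bass, Quillen; see \cite{We}.) If $R$ is regular, then
$K_i(R[X])=K_i(R)$ for $i=1,2$. In particular $\SL=\EL$ for polynomial rings over
a field. If $R$ is Noetherian of dimension one, then
$\SL_r(R)=\SL_2(R)\EL_r(R)$ for $r\geq2$.

\item[(R5)] (Stein \cite{St}, van der Kallen \cite{vdK}.) Let $R$ be local with
infinite residue field. The kernel of $\St_2(R)\to\SL_2(R)$ is generated by the
$c(a,b)$. The group $K_2(R)$ is presented by the symbols $\{a,b\}$, subject to
bimultiplicativity and $\{a,1-a\}=1$. Consequently, for a proper ideal~$I$, the
kernel of $K_2(R)\to K_2(R/I)$ is generated by the symbols with an entry in
$1+I$ \cite[Lemma~2.2]{GT}.

\item[(R6)] (Dennis, Stein; \cite[III.5.11]{We}.) There are natural elements
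$\langle a,b\rangle\in K_2(R)$, defined when $1-ab$ is a unit. They satisfy
$\langle a,bc\rangle=\langle ab,c\rangle\langle ca,b\rangle$, and
$\langle a,b\rangle=\{a,1-ab\}$ if $a$ is a unit.

\item[(R7)] (Bloch \cite{Bl}; see also \cite[Theorem~2.12]{GT}.) Let $F$ be a
field of characteristic zero and $R=F[t]/(t^N)$. The rule
$\{1+x,a\}\mapsto\log(1+x)\,da/a$, for $x\in tR$, defines an injective
homomorphism from the kernel of $K_2(R)\to K_2(F)$ to $\Omega^1_R/dR$.
\end{itemize}

\section{Mori's Problem and Its Undecidability}
\subsection{Mori's Problem}
Sule~\cite{Su} gave a sufficient condition for the factorization property.
Mori~\cite{Mo} gave a sufficient condition for its failure, and asked for a
characterization. Proposition~\ref{P:plants} translates the problem into module
theory, but the resulting condition still ranges over all matrices. It has been
verified for special classes, such as the monoid algebras of~(R3), and for
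complex Banach algebras it depends only on the maximal ideal space~\cite{BS}. One
would like a criterion which can be checked from generators of~$\cA$.

\subsection{Main Results}
A subalgebra of a polynomial ring is a model of multidimensional finite-time
delay systems with restricted impulse responses, in the same way as
$\IR[x^2,x^3]$ is in~\cite{Mo}.

\begin{theorem}\label{T:main}
There are an integer~$\nu$ and an algorithm which assigns to each natural
number~$e$ a finite set $\Phi_e\subset\Q[X_1,\dots,X_\nu]$ such that, for every
field~$k$ algebraic over~$\Q$, the following are equivalent:
\begin{itemize}
\item[(i)] The ring $k[\Phi_e]$ has the factorization property.
\item[(ii)] The ring $k[\Phi_e]$ is projective free.
\item[(iii)] The $e$-th Turing machine halts on every input.
\end{itemize}
The set of all finite $\Phi\subset\Q[X_1,\dots,X_\nu]$ for which $\Q[\Phi]$ has
the factorization property is $\Pi^0_2$-complete.
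\end{theorem}

Thus neither the rings with the property nor the rings without it can be
enumerated by an algorithm. The problem remains undecidable with an oracle for
the halting problem.

We derive this from the following classification. Let $S_0=k[x_1,\dots,x_\ell]$.
By an \emph{operator} we mean a map $L\colon S_0^{p_0}\to S_0^{q_0}$ given by a
matrix of linear differential operators with coefficients in
$\Q[x_1,\dots,x_\ell]$.

\begin{theorem}\label{T:realize}
From an operator~$L$ one can compute finitely many polynomials over~$\Q$ which
generate a $k$-algebra~$\cA_L$ with the following property. To each projective
$\cA_L$-module~$M$ there is attached an element $\chi(M)\in\coker L$ such that:
\begin{itemize}
\item[(i)] $\chi(M\oplus M')=\chi(M)+\chi(M')$, and $\chi(M)=0$ if $M$ has rank
at most one.
\item[(ii)] For every $r\geq2$, $\chi$ is a bijection from the isomorphism classes
of projective modules of rank~$r$ onto $\coker L$.
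\end{itemize}
The polynomials do not depend on~$k$. The number of their variables depends only
on~$\ell$ and on the size and the order of~$L$.
\end{theorem}

The proof occupies Sections \ref{S:delay} and~\ref{S:models}.

\begin{corollary}\label{C:plants}
If $L$ is onto, then $\cA_L$ has the factorization property. If $L$ is not onto,
then some causal stabilizable plant with two inputs and two outputs has neither a
right- nor a left-coprime factorization. In both cases, every stabilizable plant
with one input or one output has a doubly coprime factorization.
\end{corollary}
\begin{proof}
A projective module is free exactly when $\chi$ vanishes on it. If
$0\neq h\in\coker L$, the modules of rank two with invariants $h$ and~$-h$ are
not free, but their sum is. If a module of rank one is a summand of a free module,
then it and its complement both have $\chi=0$. Now apply
Proposition~\ref{P:plants}.
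\end{proof}

It remains to express halting as the surjectivity of an operator. Undecidability
results for solutions of linear partial differential equations are found
in~\cite{DL,AP}. We need control of the whole cokernel, for which we use an
elementary fact about linear maps:
\begin{equation}\label{E:coker}
  \coker\begin{bmatrix}L_1\\L_2\end{bmatrix}\cong\coker(L_1|_{\ker L_2})
  \quad\mbox{if $L_2$ is onto.}
\end{equation}
For $J\subset\{1,\dots,\ell\}$, let $k[x_J]=k[x_i:i\in J]$.

\begin{lemma}\label{L:rules}
Given finitely many pairs $(J,h)$, where $h\in S_0^{q_0}$ has rational
coefficients, one can compute an operator with cokernel
$S_0^{q_0}/\sum k[x_J]h$.
\end{lemma}
\begin{proof}
For each pair, list the indices outside~$J$ as $i_1,\dots,i_\mu$, and introduce
unknowns $s_0,\dots,s_\mu$. Put $\sigma_0=s_0$ and
$\sigma_j=\sigma_{j-1}-x_{i_j}s_j$. Let $L_2$ consist of the rows
$\partial_{i_j}\sigma_j$ ($1\leq j\leq\mu$) of all the pairs, and let $L_1$ be the
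sum of the vectors $\sigma_\mu h$. The map $s\mapsto\partial_i(x_is)$ is bijective
on~$S_0$. Hence $L_2$ is onto, and on its kernel $s_0$ is arbitrary and
$\sigma_j=\sigma_{j-1}|_{x_{i_j}=0}$. So $\sigma_\mu$ ranges over $k[x_J]$, and
(\ref{E:coker}) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
A counter machine has finitely many states and counters. Depending on its state
and on which counters are nonzero, it either halts, or changes its state and
changes each counter by at most one. There is such a machine~$\mathsf M$ which,
started with $e,m$ in its first two counters and zero in the others, halts if and
only if the $e$-th Turing machine halts on~$m$ \cite{Mk}.

We use the known device of restarting with a growing time bound (cf.~\cite{KS}).
Add counters $a,a',b,b',f,f'$, and let $\mathsf M'$ repeat three phases.
\begin{itemize}
\item[1.] Empty the counters of~$\mathsf M$. Move the contents of $a',b',f'$ to
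$a,b,f$, one unit at a time. Add one to~$f$.
\item[2.] Move the contents of $a,b$ to $a',b'$, one unit at a time, copying them
into the first two counters of~$\mathsf M$.
\item[3.] Run $\mathsf M$ from its initial state, moving one unit from $f$ to~$f'$
at each step. Halt if $\mathsf M$ halts, and return to phase~1 when $f=0$.
\end{itemize}
The sums $e=a+a'$ and $m=b+b'$ never change, and each phase ends from any
configuration. If $\mathsf M$ halts on $(e,m)$, then $\mathsf M'$ halts from every
configuration with these sums, because the time bound grows in each round.
Otherwise $\mathsf M'$ does not halt from the beginning of phase~1. So (iii) holds
if and only if $\mathsf M'$ halts from every configuration with $a+a'=e$.

Let $\mathsf M'$ have $\ell$ counters and $q_0$ states. Identify its
configurations with the monomial basis of $S_0^{q_0}$. For each state and each set
$J$ of counters, consider the configuration with the value $1$ on~$J$ and $0$
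elsewhere. Let $h$ be this configuration minus its successor, or the configuration
itself if it halts. The quotient in Lemma~\ref{L:rules} then has a basis indexed by
those components of the configuration graph which contain no halting
configuration. Since $\mathsf M'$ is deterministic, these components consist
exactly of the configurations from which it does not halt.

Adjoin $q_0$ further unknowns, mapped to $S_0^{q_0}$ by
$x_a\partial_a+x_{a'}\partial_{a'}-e$. This removes exactly the components with
$a+a'\neq e$. We obtain an operator~$L_e$, of size and order independent of~$e$,
which is onto if and only if (iii) holds. Let $\Phi_e$ be the generators
of~$\cA_{L_e}$. The equivalence follows from Proposition~\ref{P:plants} and
Corollary~\ref{C:plants}.

Condition~(iii) is $\Pi^0_2$-complete. On the other hand, $\Q[\Phi]$ is projective
free if and only if every nonzero idempotent matrix over it can be written as $UV$
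with $VU=E$. This is a $\Pi^0_2$ condition.
\end{proof}

\begin{example}
Let $\ell=2$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the basis
of~$S_0^3$. We let $x_1^ax_2^b\mathbf e_j$ represent the integer $a+jb$. Apply
Lemma~\ref{L:rules} to the subspaces
\begin{gather*}
  S_0(x_1^j-x_2)\mathbf e_j\ \ (j=1,2,3),\qquad
  k[x_1](\mathbf e_1-\mathbf e_j)\ \ (j=2,3),\\
  k[x_2](\mathbf e_2-\mathbf e_1),\qquad
  k[x_2](x_1\mathbf e_2-x_1^2\mathbf e_3),\qquad
  k\mathbf e_1,\qquad kx_1\mathbf e_1.
\end{gather*}
The first line identifies all representatives of an integer. The second identifies
$2b$ with~$b$ and $2b+1$ with $3b+2$, and annihilates the classes of $0$ and~$1$.
Hence the resulting ring~$\cA_L$ has the factorization property if and only if the
Collatz conjecture holds.
\end{example}

\section{Unimodular Matrices over a Delay System}\label{S:delay}
For a ring~$R$, let
\[
  R\dl=R[t^3,t^4,t^5]=R+t^3R[t].
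\]
We regard it as a quotient of $R[Y]=R[Y_3,Y_4,Y_5]$ by $Y_j\mapsto t^j$. In this
section we first define an invariant of unimodular matrices over $R\dl$, and then
show that its vanishing allows us to lift them to $R[Y]$. The link between such
matrices and differential forms goes back to Krusemeyer~\cite{Kr}. We need the
lifting for every matrix size, including size two.

\subsection{An Invariant}
Let $R$ be a $\Q$-algebra. The rule
\[
  (g,\theta)(g',\theta')=
  \bigl(gg',\ \theta+\theta'+\tr(g^{-1}dg\wedge dg'\,g'^{-1})\bigr)
\]
makes $\SL(R)\times\Omega^2_R$ a group. The trace term is the cocycle of Polyakov
and Wiegmann~\cite{PW}. It vanishes on unitriangular matrices, and each relation of
$\St(R)$ takes place in a unitriangular group for some ordering of the indices. So
there is a homomorphism $\gamma\mapsto(g,\omega(\gamma))$ on $\St(R)$, where $g$ is
the matrix of~$\gamma$ and $\omega$ vanishes on the generators. The map~$\omega$
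commutes with ring homomorphisms and satisfies
\begin{gather}
  \omega(\gamma\gamma')=\omega(\gamma)+\omega(\gamma')
     +\tr(g^{-1}dg\wedge dg'\,g'^{-1}),\label{E:cocycle}\\
  3\,d\omega(\gamma)=-\tr\bigl((g^{-1}dg)^3\bigr),\label{E:closed}\\
  \omega(\{a,b\})=2\,\frac{da}{a}\wedge\frac{db}{b}.\label{E:symbol}
\end{gather}
Here (\ref{E:closed}) follows by induction on the length of~$\gamma$, since
$\tr(A+B)^3=\tr A^3+\tr B^3-3\,d\tr(A\wedge B)$ for $A=g^{-1}dg$ and
$B=dg'\,g'^{-1}$. Equation~(\ref{E:symbol}) holds because $\{a,b\}$ is the
commutator of lifts of $\mathrm{diag}(a,a^{-1},1)$ and
$\mathrm{diag}(b,1,b^{-1})$.

Suppose that $R$ is a polynomial ring over~$k$ or over $k[u,u^{-1}]$. These two
base rings have $\Omega^2=0$, so $\omega$ vanishes on $K_2(R)$ by~(R4). In this
case we write $\omega(g)$ for $g\in\EL(R)$.

Now let $R$ be a polynomial ring over~$k$ or a field of characteristic zero. Every
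$\theta\in\Omega^2_{R[t]}$ can be written uniquely as
\[
  \theta=\sum_{j\geq1}d(t^j\theta_j)+(\mbox{terms without }dt),
  \qquad\theta_j\in\Omega^1_R.
\]
Put $\kappa(\theta)=(\theta_1,\theta_2)$. This depends only on the image
of~$\theta$ in $\Omega^2_{R[t]/(t^3)}$. For $g\in\SL(R\dl)$, choose a lift
$\gamma\in\St(R[t])$ and put $\kappa(g)=\kappa(\omega(\gamma))$. By~(R4) the choice
does not matter. Since $g$ is independent of~$t$ modulo~$t^3$,
(\ref{E:cocycle}) shows that
\[
  \kappa\colon\SL(R\dl)\longrightarrow\Omega^1_R\oplus\Omega^1_R
\]
is a homomorphism. It vanishes on $\EL(R\dl)$, and hence on $\SL(R)$.

\subsection{Lifting}
\begin{proposition}\label{P:lift}
Let $S$ be a polynomial ring over~$k$ and let $r\geq2$. If $g\in\SL_r(S\dl)$ and
$\kappa(g)=0$, then $g$ lifts to $\SL_r(S[Y])$.
\end{proposition}

We first treat size two over a field~$F$ of characteristic zero. Put $R=F[[t]]$ and
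$R'=F+t^3R$, and let $\cL\subset\SL_2(F\dl)$ be the image of $\SL_2(F[Y])$. The
group~$\cL$ contains all values, at arguments in $F\dl$, of polynomial
$2\times2$ matrices of determinant one in any number of variables.

Let $\Gamma$ be the free product of the additive groups $x_{12}(R)$ and
$x_{21}(R)$. We call its elements \emph{words}. Deleting the terms of degree at
least~$N$ from each argument defines a homomorphism
$\pi_N\colon\Gamma\to\SL_2(F[t])$.

\begin{lemma}\label{L:truncate}
If a word~$W$ is trivial in $\St_2(R)$, then $\pi_N(W)\in\cL$ for all large~$N$.
\end{lemma}
\begin{proof}
We clear denominators as in~\cite{Qi}. Let $H(X,Z)$ be a polynomial matrix of
determinant one in two tuples of variables, with $H(X,0)=E$ and of degree~$\delta$
in~$X$. Then $H(X/X_0,X_0^\delta Z)$ is a polynomial matrix. Evaluating it at
$X_0=t^3$, $X=t^3\xi$, $Z=t^{-3\delta}\zeta$, we see that
\begin{equation}\label{E:clear}
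  H(\xi,\zeta)\in\cL\quad
  \mbox{for all $\xi$ over $F[t]$ and all $\zeta$ over $t^{3\delta+3}F[t]$.}
\end{equation}

It suffices to consider a conjugate of a relator~(\ref{E:relator}), and by
symmetry we take $(i,j)=(1,2)$. For a column $v=(v_1,v_2)^{\mathsf T}$, put
$U(v,r)=E+rv\,(-v_2,v_1)$. This matrix has determinant one, and
$gU(v,r)g^{-1}=U(gv,r)$ for $g\in\SL_2$. The matrices of $x_{12}(r)$ and
$x_{21}(r)$ are $U(\mathbf e_1,r)$ and $U(\mathbf e_2,-r)$. Let $a',r'$ be the
truncations of $a,r$. Then $\pi_N$ maps the relator to
\[
  U(a'\mathbf e_1+\zeta,-r')\,U(\mathbf e_1,a'^2r'+\zeta'),
\]
where the column~$\zeta$ and the scalar~$\zeta'$ are divisible by~$t^N$. As a
polynomial matrix in $a',r',\zeta,\zeta'$, this equals~$E$ when $\zeta=0$ and
$\zeta'=0$. The same is true after conjugation by a product of a fixed number of
elementary matrices with variable arguments. Now (\ref{E:clear}) applies, with $H$
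independent of~$N$.
\end{proof}

\begin{lemma}\label{L:field}
If $g\in\SL_2(F\dl)$ and $\kappa(g)=0$, then $g\in\cL$.
\end{lemma}
\begin{proof}
Since $F[t]$ is Euclidean, $g$ is the matrix of a word~$W$ with arguments in
$F[t]$. Since $R'$ is local, $g$ is also the matrix of a word~$W'$ with arguments
in~$R'$. Let $\gamma\in\St_2(R)$ be the class of $WW'^{-1}$, and let
$\bar\gamma\in K_2(R)$ be its image. Let $\Delta\subset K_2(R)$ be the image of
$K_2(R')$. By~(R5), $\Delta$ is generated by symbols with entries in~$R'$.

\emph{Step 1: $\bar\gamma\in\Delta$.}
Let $\gamma_6$ be the image of $\bar\gamma\,\bar\gamma(0)^{-1}$ in $K_2(R/t^6)$.
Modulo exact forms we have $at^{j-1}dt\equiv-t^jda/j$ for $a\in F$. So the map
of~(R7) sends $\gamma_6$ to the class of some $\theta=\sum_{j=1}^5t^j\theta_j$ with
$\theta_j\in\Omega^1_F$. By (R5) and~(\ref{E:symbol}),
$\omega(\gamma_6)=2\,d\theta$. Modulo~$t^3$ the word~$W'$ has its arguments in~$F$.
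Hence (\ref{E:cocycle}) gives $2(\theta_1,\theta_2)=\kappa(g)=0$.

It follows that $\theta$ is a sum of forms $at^j\,db/b$ with $a\in F$,
$b\in F^\times$ and $j\geq3$. By~(R7), $\gamma_6$ is the product of the
corresponding symbols $\{1+at^j,b\}$, which come from~$\Delta$. By~(R5), the kernel
of $K_2(R)\to K_2(R/t^6)$ is generated by the symbols $\{a,1-abc\}$ with
$a\in R^\times$ and $b,c\in t^3R$. By~(R6), such a symbol equals
$\langle ab,c\rangle\langle ca,b\rangle$, which lies in~$\Delta$. Since also
$\bar\gamma(0)\in\Delta$, we get $\bar\gamma\in\Delta$.

\emph{Step 2: $\gamma$ is the class of a word~$W''$ with arguments in~$R'$.}
The commutator $[a,b]$ of $h(a)$ and $h(b)$ is central, bimultiplicative and
alternating. From the formula for $h(a)h(b)h(a)^{-1}$ we get $c(b,a^2)=[b,a]$. We
also have $c(a,b)=[a,b]\,c(b,a)$ and $c(a,b)c(ab,f)=c(b,f)c(a,bf)$. These identities
give
\[
  c(a,bf^2)=c(a,b)[a,f],\qquad c(af^2,b)=c(a,b)[f,b].
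\]
Each unit of~$R$ is uniquely of the form $a=a_0a_1^2$ with $a_0\in F^\times$ and
$a_1\in1+tR$. Therefore
\[
  \sigma(a,b):=c(a,b)\,c(a_0,b_0)^{-1}=[a_0,b_1][a_1,b]
\]
is bimultiplicative, and $\sigma(a,1-a)=1$. By~(R5), $\sigma$ defines a homomorphism
on $K_2(R)$. Again by~(R5), $\gamma$ is a product of elements $c(a,b)^{\pm1}$, so
$\gamma=\gamma(0)\,\sigma(\bar\gamma)$. By Step~1, this is a product of elements
$c(a,b)^{\pm1}$ with $a,b$ units of~$R'$.

\emph{Step 3.}
The word $WW'^{-1}W''^{-1}$ is trivial in $\St_2(R)$. For large~$N$, its image
under~$\pi_N$ lies in~$\cL$ by Lemma~\ref{L:truncate}, and $\pi_N(W)=g$. Truncation
maps $R'$ into $F\dl$, so $\pi_N(W')$ and $\pi_N(W'')$ lie in
$\EL_2(F\dl)\subset\cL$. Hence $g\in\cL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:lift}]
Let $F$ be the field of fractions of~$S$. By~(R4), $g=g_2g'$ with
$g_2\in\SL_2(F\dl)$ and $g'\in\EL_r(F\dl)$. Then $\kappa(g_2)=0$, so $g$ lifts to
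$\SL_r(F[Y])$ by Lemma~\ref{L:field}.

Put $\mathcal D=k[Y]\times_{k\dl}k[Y]$, and let $M$ be the projective module over
$\mathcal D\otimes_kS$ obtained by patching with~$g$. By~(R1), $M$ becomes free over
$\mathcal D\otimes_kF$. Write $S=S'[X]$, and let $F'$ be the field of fractions
of~$S'$. Then $M$ becomes free over $(\mathcal D\otimes_kF')[X]$ once a monic element
of $F'[X]$ is inverted. By~(R2), it is already free over
$\mathcal D[X]\otimes_kF'$. Repeating this for each variable, we find that $M$ is
free. By~(R1), $g$ lifts to $\GL_r(S[Y])$. The determinant of the lift is a
constant, and so equals one.
\end{proof}

\section{Construction of the Models}\label{S:models}
We first construct a projective free ring whose unimodular matrices have
prescribed invariants, and then glue it to itself along a family of delay systems.
That cones carry nonelementary matrices is due to Srinivas~\cite{Sr}. The
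construction was guided by the description of $K$-groups of singular rings through
differential forms in~\cite{CHWW}, which the proofs do not use.

\subsection{A Projective Free Ring}
In $k[u,v]$, put $z=uv$, $\eta=u\,dv-v\,du$, and
\[
  T=k[u^6,uv,v^6],\qquad \Lambda=\{f\in T\mid f(u,u)\in k[u^6]\}.
\]
Let $\rho\colon T\to k[z]$ be the retraction with $\rho(u^6)=\rho(v^6)=z^3$. Then
$\Lambda=\rho^{-1}(k[z^3])$. This ring is generated by $z^3$ and the elements
$(u^6-z^3)z^j$, $(v^6-z^3)z^j$ with $j=0,1,2$. All these generators are homogeneous
of even degree at least six.

Let $S=S_0[y]$, and fix integers $p,q\geq1$. Take variables $Y_{\beta j}$
($1\leq\beta\leq q$, $j=3,4,5$) and copies $\Lambda_\alpha$ of~$\Lambda$ in
variables $u_\alpha,v_\alpha$ ($1\leq\alpha\leq p$). Put
\[
  \cB=S[Y_{\beta j}]\otimes_k\Lambda_1\otimes_k\dots\otimes_k\Lambda_p
  \ \subset\ \widetilde\cB=S[Y_{\beta j},u_\alpha,v_\alpha].
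\]
We grade $\widetilde\cB$ and its differential forms by $\deg S=0$,
$\deg u_\alpha=\deg v_\alpha=1$ and $\deg Y_{\beta j}=2j$, with $d$ preserving the
degree. For $G\in\SL(\cB)$, let $\omega'(G)$ be the sum of the components of
$\omega(G)\in\Omega^2_{\widetilde\cB}$ of degrees $1,\dots,5$.

\begin{lemma}\label{L:free}
The ring $\cB$ is projective free.
\end{lemma}
\begin{proof}
We show this for every tensor product of a polynomial ring with copies of $T$
and~$\Lambda$, by induction on the number of copies of~$\Lambda$. If there are none,
(R3) applies. Otherwise the ring has the form
$R\otimes\Lambda=(R\otimes T)\times_{R[z]}R[z^3]$. The rings $R\otimes T$ and
$R[z^3]$ are projective free by induction. Since $\rho$ is a retraction,
$\GL_r(R\otimes T)\to\GL_r(R[z])$ is onto. Now apply~(R1).
\end{proof}

\begin{lemma}\label{L:upper}
For every $G\in\SL(\cB)$ there are $s_\alpha,s'_\alpha\in S$ such that
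\[
  \omega'(G)=d\sum_\alpha(s_\alpha+s'_\alpha z_\alpha)\eta_\alpha .
\]
\end{lemma}
\begin{proof}
The entries of $G$ and $G^{-1}$ have no components of degrees $1,\dots,5$. So
$\omega'(G)$ is closed by~(\ref{E:closed}). Let $\omega_j$ be its component of
degree~$j$, and let $\iota$ be the contraction with the Euler derivation of the
grading. Then $\omega'(G)=d\theta$ with $\theta=\sum_{j=1}^5\iota\omega_j/j$. The
variables $Y_{\beta j}$ do not occur in~$\theta$.

Adjoin a primitive sixth root of unity~$\zeta$ to~$k$. For each~$\alpha$, the
substitution $(u_\alpha,v_\alpha)\mapsto(\zeta u_\alpha,\zeta^{-1}v_\alpha)$ fixes
$G$, hence $\omega(G)$, hence~$\theta$. The degree of~$\theta$ is at most five, so
each of its monomials has the same degree in $u_\alpha$ as in~$v_\alpha$. Since
$2u\,dv=dz+\eta$ and $2v\,du=dz-\eta$, we can write
\[
  \theta=\theta_0+\sum_\alpha a_\alpha\eta_\alpha,\qquad
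  \theta_0\in\Omega^1_{S[z_1,\dots,z_p]},\quad a_\alpha\in S[z_1,\dots,z_p].
\]

Now substitute $v_\alpha=u_\alpha$ for one index~$\alpha$. Then $G$ becomes a
polynomial matrix in $u_\alpha^6$ and the other variables. So $\omega(G)$
and~$\theta$ become forms in $u_\alpha^6$ and the other variables. By its degree,
$\theta$ then contains neither $u_\alpha$ nor $du_\alpha$. On the other hand, the
substitution only annihilates $\eta_\alpha$ and replaces $z_\alpha$ by~$u_\alpha^2$.
The differentials of the variables of~$S$, the form $d(u_\alpha^2)$, and the forms
$dz_{\alpha'},\eta_{\alpha'}$ with $\alpha'\neq\alpha$ are linearly independent. It
follows that neither $z_\alpha$ nor $dz_\alpha$ occurs in~$\theta_0$, and that
$z_\alpha$ does not occur in $a_{\alpha'}$ for $\alpha'\neq\alpha$.

This holds for all~$\alpha$. As $\theta$ has no component of degree zero, we get
$\theta_0=0$. Also $a_\alpha\in S[z_\alpha]$, and the bound on the degree gives
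$a_\alpha=s_\alpha+s'_\alpha z_\alpha$.
\end{proof}

\begin{lemma}\label{L:lower}
For every $s\in S$ there is $G_s\in\SL_2(S\otimes_k\Lambda)$, equal to~$E$ at
$u=v=0$, such that $\omega'(G_s)=-d(6s\eta+3s^2z\eta)$.
\end{lemma}
\begin{proof}
Put $a=1-z$, $a'=1+z+\dots+z^5$, $b=u^6$, and
\[
  K=\begin{bmatrix}a&b\\-v^6&a'\end{bmatrix}\in\SL_2(T).
\]
Over $k[u,u^{-1},v]$, $K$ is the matrix of $x_{21}(\lambda')x_{12}(b)x_{21}(\lambda)$,
where $\lambda=(a-1)/b$ and $\lambda'=(a'-1)/b$. By~(\ref{E:cocycle}),
\begin{align*}
  \omega(K)&=d\lambda'\wedge db+db\wedge d\lambda-b^2\,d\lambda'\wedge d\lambda\\
           &=(a\,da'-a'\,da)\wedge\frac{db}{b}=-6(2a'-6z^5)\,du\wedge dv.
\end{align*}
The part of degree at most five is $-12(1+z)\,du\wedge dv=-d(6\eta+3z\eta)$.

Let $G=K\rho(K)^{-1}$. Since $\rho(G)=E$, we have $G\in\SL_2(\Lambda)$. The matrices
$K$ and $\rho(K)$ agree in degrees at most five, and $\Omega^2_{k[z]}=0$. Hence, by
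(\ref{E:cocycle}), $\omega(G)$ and $\omega(K)$ agree in those degrees.

Finally, replace $(u,v)$ by $(\sigma u,\sigma v)$, where $\sigma$ is a new variable.
This multiplies $z$ and~$\eta$ by~$\sigma^2$, and turns $G$ into a matrix over
$k[\sigma^2]\otimes\Lambda$. We obtain $G_s$ by substituting $s$ for~$\sigma^2$.
\end{proof}

The forms $6s\eta+3s^2z\eta$ generate the additive group $S\eta+Sz\eta$. Indeed, the
forms for $s$ and~$-s$ add up to $6s^2z\eta$, and every element of~$S$ is a
difference of two squares.

\subsection{Gluing}
Let $\cC$ be the ring of $q$-tuples over $S\dl$ whose components agree at $t=0$.
Applying $\kappa$ to each component gives a homomorphism
\[
  \kappa\colon\SL(\cC)\longrightarrow\mathcal W=(\Omega^1_S\oplus\Omega^1_S)^q.
\]

Let $(f_{\beta\alpha})$ be a $q\times p$ matrix over $S[t]$ with rational
coefficients, to be chosen later. Put $t=\tau^2$, and define $S$-algebra
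homomorphisms $\varphi_\beta\colon\widetilde\cB\to S[\tau]$ by
\[
  u_\alpha\mapsto\tau,\qquad v_\alpha\mapsto\tau f_{\beta\alpha},\qquad
  Y_{\beta j}\mapsto t^j,\qquad Y_{\beta'j}\mapsto0\quad(\beta'\neq\beta).
\]
They send the elements of~$\cB$ of positive degree into $t^3S[t]$. So they define a
homomorphism $\varphi\colon\cB\to\cC$, which is onto because of the variables
$Y_{\beta j}$. We have $\varphi_\beta(z_\alpha)=tf_{\beta\alpha}$ and
$\varphi_\beta(\eta_\alpha)=t\,df_{\beta\alpha}$.

Write $[\theta]=\kappa(d\theta)$ for $\theta\in\Omega^1_{S[t]}$. This vanishes on
exact forms and on multiples of~$t^3$, and
$[t\theta_1+t^2\theta_2]=(\theta_1,\theta_2)$ for $\theta_1,\theta_2\in\Omega^1_S$.
Let $\mathcal V\subset\mathcal W$ be the subgroup of all tuples
\[
  \Bigl(\sum_\alpha
    \bigl[(s_\alpha+s'_\alpha tf_{\beta\alpha})\,t\,df_{\beta\alpha}\bigr]
  \Bigr)_{1\leq\beta\leq q},\qquad s_\alpha,s'_\alpha\in S.
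\]

\begin{proposition}\label{P:image}
For every $r\geq2$, $\kappa$ maps $\SL_r(\cC)$ onto~$\mathcal W$. A matrix
$g\in\SL_r(\cC)$ lifts to $\SL_r(\cB)$ if and only if $\kappa(g)\in\mathcal V$.
\end{proposition}
\begin{proof}
The map $\varphi_\beta$ sends a form of degree~$j$ to a sum of forms of degree at
least~$j$ in~$\tau$. It sends forms of degree zero to forms on~$S$. The
invariant~$\kappa$ involves only the degrees two and four in~$\tau$. Hence, for
$G\in\SL(\cB)$, the $\beta$-th component of $\kappa(\varphi(G))$ is
$\kappa(\varphi_\beta\,\omega'(G))$. Lemmas \ref{L:upper} and~\ref{L:lower} now give
$\kappa(\varphi(\SL_r(\cB)))=\mathcal V$.

Let $\xi$ be a variable of~$S$. Substitute $(u,v)=(\tau,\tau\xi)$ and
$(u,v)=(\tau,\tau(\xi+1))$ in the matrices~$G_s$. The invariants of the resulting
matrices generate $S\,d\xi\oplus S\,d\xi$. These matrices equal~$E$ at $t=0$, so each
can be placed in any one component of~$\cC$, with $E$ in the others. Thus $\kappa$ is
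onto.

It remains to lift $g=(g_\beta)$ when $\kappa(g)=0$. Let $g_0\in\SL_r(S)$ be the
common value of the $g_\beta$ at $t=0$. By Proposition~\ref{P:lift},
$g_0^{-1}g_\beta$ lifts to a matrix
$G_\beta\in\SL_r(S[Y_{\beta3},Y_{\beta4},Y_{\beta5}])$, which equals~$E$ at $Y=0$.
Then $g_0G_1\cdots G_q$ lifts~$g$.
\end{proof}

Let $\varepsilon$ denote the constant term, both on~$\cB$ and on~$\cC$. It takes
values in~$k$, and $\varepsilon\varphi=\varepsilon$. The homomorphism
\[
  \psi=(\varphi\otimes\varepsilon,\ \varepsilon\otimes\varphi)\colon
  \cB\otimes_k\cB\longrightarrow\cC\times_k\cC
\]
is onto. We define $\cA$ to be the preimage of the diagonal copy of~$\cC$. It is a
subalgebra of the polynomial ring $\widetilde\cB\otimes_k\widetilde\cB$, which has
$2(\ell+1+3q+2p)$ variables.

\begin{proposition}\label{P:classify}
The algebra $\cA$ has a finite set of generators over~$\Q$, which is computable from
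$(f_{\beta\alpha})$ and independent of~$k$. Statements \textup{(i)} and
\textup{(ii)} of Theorem~\ref{T:realize} hold for~$\cA$, with $\mathcal W/\mathcal V$
in place of $\coker L$.
\end{proposition}
\begin{proof}
The construction commutes with extension of the field, so for the first statement we
may take $k=\Q$. Let $b_i$ be the generators of~$\cB$ given above. They have
$\varepsilon(b_i)=0$. Let $\cA_0\subset\cA$ be generated by the elements
$b_i\otimes1+1\otimes b_i$ and $b_i\otimes b_i$. Then $\cA=\cA_0+\ker\psi$. Each
$b_i\otimes1$ satisfies a monic quadratic equation over~$\cA_0$. So $\cB\otimes\cB$ is
spanned over~$\cA_0$ by the squarefree products of the $b_i\otimes1$. Generators of
the ideal $\ker\psi$ can be computed with Gr\"obner bases. Their multiples by these
products, together with the generators of~$\cA_0$, generate~$\cA$.

We have $\cA=(\cB\otimes\cB)\times_{\cC\times_k\cC}\cC$. Let $M$ be a projective
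$\cA$-module of rank~$r$. The proof of Lemma~\ref{L:free} shows that $M$ becomes free
over $\cB\otimes\cB$. Hence it becomes free over $\cC\times_k\cC$, and also over its
retract~$\cC$. So (R1) classifies all projective modules of rank~$r$ by double cosets
of pairs $(g_1,g_2)\in\GL_r(\cC\times_k\cC)$.

The coset of $(g_1,g_2)$ under $\GL_r(\cC)$ corresponds to $g=g_1g_2^{-1}$, an
arbitrary invertible matrix with $\varepsilon(g)=E$. All units of $\cB$ and~$\cC$ are
constants, so $\det g=1$. In particular $M$ is free if $r=1$. Define
\[
  \chi(M)=\kappa(g)\bmod\mathcal V.
\]
A matrix in $\GL_r(\cB\otimes\cB)$ replaces $g$ by
$\varphi(G_1)\,g\,\varphi(G_2)^{-1}$, where $G_1,G_2\in\GL_r(\cB)$ have the same
constant determinant. We border $G_1$ and~$G_2$ with the inverse of this constant and
apply Proposition~\ref{P:image} in size $r+1$. This shows that $\chi$ is well
defined. It is additive because $\kappa$ is a homomorphism from $\SL(\cC)$ to an
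abelian group.

Let $r\geq2$. By Proposition~\ref{P:image}, $\chi$ takes all values, since $g$ can be
normalized by a constant matrix. Suppose that $g$ and $g'$ give the same value. By
the same proposition, $g'g^{-1}=\varphi(G)$ with $G\in\SL_r(\cB)$, and then
$\varepsilon(G)=E$. The matrix $G\otimes1$ carries $(g,E)$ to $(g',E)$, so the two
modules are isomorphic.
\end{proof}

\subsection{Encoding an Operator}
\begin{proof}[Proof of Theorem~\ref{T:realize}]
By Proposition~\ref{P:classify}, it suffices to choose $(f_{\beta\alpha})$ so that
$\mathcal W/\mathcal V\cong\coker L$.

We first reduce $L$ to order one. For each derivative of an unknown, up to the order
of~$L$, introduce a new unknown~$s'$ and one defining row $s'-\partial_is$, where $s$
stands for a derivative of order one less. Rewrite the original rows as rows of order
zero. By~(\ref{E:coker}) the cokernel is unchanged. Row~$\beta$ now has the form
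\[
  \sum_\alpha(w_{\beta\alpha}\delta_\beta+c_{\beta\alpha})s_\alpha,\qquad
  w_{\beta\alpha}\in\Q,\quad c_{\beta\alpha}\in\Q[x_1,\dots,x_\ell],
\]
where $\delta_\beta$ is either $0$ or one of the~$\partial_i$.

Next we let the unknowns range over $S=S_0[y]$. Put
$X_\beta=\partial_y+\delta_\beta$, and replace row~$\beta$ by
\begin{equation}\label{E:rows}
  \sum_\alpha(w_{\beta\alpha}X_\beta s_\alpha+c_{\beta\alpha}s_\alpha)\big|_{y=0}.
\end{equation}
For each unknown, adjoin the row $\partial_ys_\alpha|_{y=0}$, which is also of the
form~(\ref{E:rows}). By~(\ref{E:coker}) the cokernel is again unchanged. Let $q$ be the
total number of rows, and consider the surjection
\[
  \lambda\colon\mathcal W\to S_0^q,\qquad
  (\theta_{\beta1},\theta_{\beta2})_\beta\mapsto
  \bigl(2\,\theta_{\beta2}(X_\beta)|_{y=0}\bigr)_\beta .
\]

The matrix $(f_{\beta\alpha})$ has two kinds of columns. For the first kind, fix a
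row~$\beta$ and put $\xi_i=x_i-y\,\delta_\beta(x_i)$. Then $y,\xi_1,\dots,\xi_\ell$ are
coordinates on~$S$ with $X_\beta y=1$ and $X_\beta\xi_i=0$. For each $f$ among $y$,
$\xi_i$ and $\xi_i+1$, take a column with $f$ in row~$\beta$ and zeros elsewhere. It
contributes $S\,df\oplus Sf\,df$ to the $\beta$-th component of~$\mathcal V$. Together,
the columns for row~$\beta$ contribute
\[
  \Omega^1_S\oplus\Bigl(Sy\,dy+\sum_iS\,d\xi_i\Bigr).
\]
So the columns of the first kind, for all~$\beta$, contribute exactly $\ker\lambda$.

For the second kind, take one column for each unknown~$s_\alpha$, with entries
$f_{\beta\alpha}=th_{\beta\alpha}$, where
$h_{\beta\alpha}=yc_{\beta\alpha}-w_{\beta\alpha}$. The term with $s'_\alpha$ is a
multiple of~$t^3$ and contributes nothing. Omitting the indices, we have
\[
  s\,t\,d(th)=\tfrac12\,d(t^2sh)+\tfrac12\,t^2(s\,dh-h\,ds).
\]
The $\beta$-th component of the image under~$\lambda$ is therefore
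\[
  (sX_\beta h-hX_\beta s)|_{y=0}=(cs+wX_\beta s)|_{y=0}.
\]

Thus $\mathcal V$ contains $\ker\lambda$, and $\lambda(\mathcal V)$ is the image of the
system~(\ref{E:rows}). Hence $\mathcal W/\mathcal V\cong\coker L$. The numbers $p$
and~$q$ depend only on~$\ell$ and on the size and the order of~$L$.
\end{proof}

\section{Concluding Remarks}
We have shown that the rings over which all stabilizable plants have doubly coprime
factorizations admit no effective characterization. This holds already for finitely
generated subalgebras of one polynomial ring over~$\Q$. For the models constructed
here, we have determined all projective modules. Whenever the factorization property
fails in them, it fails for a plant with two inputs and two outputs, and it never
fails for a plant with one input or one output.

The coefficient field may be any field algebraic over~$\Q$, such as the field of real
algebraic numbers. The proof uses $\Omega^1_k=0$, so it does not cover algebras over
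$\IR$ or~$\mathbb C$, and it does not cover rings finitely generated
over~$\mathbb Z$. Our models are also singular and of large dimension. We do not know
whether the factorization property is decidable for smooth algebras, or in what
dimension it first becomes undecidable.

\end{document}
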